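# A SHORT PROOF OF YE'S MAXIMUM PRINCIPLE FOR PARTIALLY CALM BILEVEL DYNAMIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of J. J. Ye's necessary optimality conditions for partially calm bilevel dynamic problems with a free end point. The data are smooth in the state and the leader's control and satisfy integrable bounds, the terminal costs are Lipschitz (locally so for the leader), and the follower's extended velocity sets are convex and closed. One maximum principle, proved by a finite-dimensional argument, is applied twice: to the follower, where it gives an envelope formula, and then to the leader. The stationarity condition is obtained as a variational inequality, and as Ye's inclusion in $L^2$ whenever the left side of that inclusion is square integrable. Examples show that neither this proviso nor the closedness of the velocity sets, both implicit in the original paper, can be omitted.

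**Key words.** bilevel dynamic problems, necessary conditions, value function, envelope theorem, partial calmness

**AMS subject classifications.** 49K15, 49J52, 91A65

## 1. Introduction

A leader and a follower control the system

$$\dot x(t)=\phi(t,x(t),u(t),v(t))\quad\text{a.e. on } I=[t_0,t_1],\qquad x(t_0)=x_0\in R^d .$$

The leader chooses $u\in\mathcal U:=L^2(I,U)$, where $U\subset R^n$ is closed. The follower chooses $v$ in the set $\mathcal V$ of measurable selections of $W(t)\subset R^m$. A triple $(x,u,v)$ obtained in this way is *admissible*. The costs of the leader and the follower are

$$J_1=\int_I F(t,x,u,v)\,dt+f(x(t_1)),\qquad J_2=\int_I G(t,x,u,v)\,dt+g(x(t_1)).$$

The follower's problem $P_2(u)$ is to minimize $J_2$ for fixed $u$. We write $V(u)$ for its value and $Y_u$ for its set of optimal trajectories. The *bilevel dynamic problem* $P_1$ is to minimize $J_1$ over the admissible triples with $J_2(x,u,v)=V(u)$.

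Chen and Cruz [3] treated such problems by replacing the follower's problem with its optimality conditions, which is legitimate when those conditions are sufficient. For static problems, Outrata [13] and Ye and Zhu [18] used the value function instead, and [18] introduced partial calmness. Ye [17, Theorem 3.3] carried this approach over to $P_1$ and obtained a maximum principle in normal form. Later work is surveyed by Mehlitz and Wachsmuth [9]. Pereira and Khalil [14] follow the same plan for a sweeping process. We know of no other proof of Ye's theorem in its general form.

The proof in [17] has two separate parts. The first, extending Clarke [5], estimates the generalized gradient of $V$. It uses proximal analysis in $L^2$, a nonsmooth maximum principle, and the Lipschitz criterion of [6]. The second applies Ioffe's abstract multiplier rule [8] in a space of continuous functions and converts the resulting measure into an adjoint arc.

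Our proof needs none of these tools. It rests on the observation that both players minimize a functional of the form $\lambda J_1+r(J_2-V)$ over *all* admissible triples. The follower does so with $(\lambda,r)=(0,1)$, by the definition of $V$. The leader does so with $(\lambda,r)=(1,\mu)$, by partial calmness. We prove one maximum principle for this functional, in which $V$ enters only through lower bounds on difference quotients. Applied to the follower, it supplies such bounds. Applied to the leader, it turns them into the theorem.

The individual devices are classical. Mixing controls by rapid switching comes from relaxation theory [16], and the penalty in Lemma 2.3 is Mordukhovich's method of metric approximations [11]. Integrating an envelope identity that holds almost everywhere is the method of Milgrom and Segal [10]. The projection scheme in Lemma 3.3 is modeled on Moreau's [12]. The passage to weak limits is the Filippov–Cesari argument [2], applied also to the Hamiltonian inclusion as in [5, 17]. We prove each of these steps in the form needed.

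We make the following assumptions. Gradients are taken in $(x,u)$, and (H3), (H5), and (H6) are required only for $x\in R^d$, $u\in U$, and $v\in W(t)$.

* **(H1)** $W$ has nonempty compact values and an $\mathcal L\times\mathcal B$ (Lebesgue times Borel) measurable graph.
* **(H2)** $\phi,F,G$ are $\mathcal L\times\mathcal B$ measurable in $(t,v)$ and continuously differentiable in $(x,u)$.
* **(H3)** $|\nabla\phi|+|\nabla F|+|\nabla G|\le\psi(t)$ for some $\psi\in L^1$.
* **(H4)** $f$ is locally Lipschitz and $g$ is Lipschitz.
* **(H5)** $|\phi|+|\nabla\phi|+|G|+|\nabla G|\le k(t)$ for some $k\in L^2$.
* **(H6)** The set $E(t,x,u):=\{(\phi(t,x,u,v),\,G(t,x,u,v)+b):v\in W(t),\ b\ge0\}$ is convex and closed.

These correspond to (A1)–(A4), (A6), and (A7) of [17]. Assumptions (A5) and (A8) of that paper are not needed. One difference deserves comment. In [17], $G$ and the vector function $\phi$ are called measurable in $t$ and lower semicontinuous in $v$. We read the measurability as joint, so that the problem is well defined, and we replace the semicontinuity by closedness of $E$. Closedness is automatic if $\phi$ is continuous and $G$ is lower semicontinuous in $v$. It is used in [17, Lemma 2.4], and Example 1 shows that componentwise lower semicontinuity of $\phi$ cannot replace it.

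We write $\langle a,b\rangle=\int_I a\cdot b\,dt$, and $\|\cdot\|$ for the $L^2$ norm. As in [17], $\hat\partial$ denotes the set of limiting subgradients (limits of proximal subgradients) and $\partial$ denotes Clarke's generalized gradient [4]. For a function that is not locally Lipschitz, $\partial$ is defined through the normal cone to the epigraph. Besides basic analysis and elementary properties of these objects, we use two standard facts.

* **Selection** [1, Theorems III.22 and III.23]. If $X$ is a complete separable metric space and $\Gamma\subset I\times X$ is $\mathcal L\times\mathcal B$ measurable, then the projection of $\Gamma$ on $I$ is measurable, and $\Gamma$ has a measurable selection over it.
* **Supporting functions** [15, Chapter 8]. Let $H:R^N\to R\cup\{+\infty\}$ be lower semicontinuous, and let $z_j\to z$ with $H(z_j)\to H(z)<\infty$. If $C^1$ functions $\theta_j\le H$ satisfy $\theta_j(z_j)=H(z_j)$, then every cluster point of $\nabla\theta_j(z_j)$ lies in the convex set $\partial H(z)$.

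Section 2 proves the common maximum principle. Section 3 applies it to the follower. Section 4 applies it to the leader and ends with two examples.

## 2. A maximum principle for both levels

Since the data are bounded only over $U$, we measure distances inside $U$. Let $\rho(a,b)\in[0,\infty]$ be the infimum of the lengths of curves in $U$ joining $a$ to $b$. Then $\rho(a,b)\ge|a-b|$, with equality if $U$ is convex. By the Arzelà–Ascoli theorem $\rho$ is lower semicontinuous, hence Borel. Integrating (H3) along curves gives

$$|\phi(t,x,a,v)-\phi(t,x',b,v)|\le\psi(t)\big(|x-x'|+\rho(a,b)\big)\tag{1}$$

for $v\in W(t)$ and $\rho(a,b)<\infty$. The same holds for $F$ and $G$, and for $\phi$ and $G$ we may replace $\psi$ by $k$. Each pair of controls therefore has a unique trajectory, and $V$ is finite. Applying Gronwall's inequality with $v$ fixed and then taking the infimum over $v$, we obtain a constant $K$ such that

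$$|V(u)-V(\tilde u)|\le K\|\rho(u,\tilde u)\|\qquad(u,\tilde u\in\mathcal U).\tag{2}$$

**DEFINITION 2.1.** A pair $(h,c)\in L^\infty(I,R^n)\times R$ is a *slope* at $\bar u\in\mathcal U$ if there are $u^\delta\in\mathcal U$ such that, as $\delta\downarrow0$,

$$\|\rho(u^\delta,\bar u)\|_\infty=O(\delta),\qquad\|u^\delta-\bar u-\delta h\|=o(\delta),\qquad V(u^\delta)\ge V(\bar u)+\delta c+o(\delta).$$

Put

$$H_1(t,x,u,v,p;\lambda,r):=p\cdot\phi(t,x,u,v)-\lambda F(t,x,u,v)-rG(t,x,u,v).$$

**PROPOSITION 2.2.** *Let $\lambda,r\ge0$, and suppose that $\lambda J_1+r(J_2-V)$ attains a finite minimum over the admissible triples at $(\bar x,\bar u,\bar v)$. (The first term is omitted if $\lambda=0$.) Let $D$ be a convex set of slopes at $\bar u$ containing $(0,0)$. Then there is an arc $p$ such that*

$$-\dot p=\nabla_xH_1\quad\text{a.e.},\tag{3}$$

$$H_1=\max_{v\in W(t)}H_1(t,\bar x(t),\bar u(t),v,p(t);\lambda,r)\quad\text{a.e.},\tag{4}$$

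$$-p(t_1)\in\hat\partial(\lambda f+rg)(\bar x(t_1)),\tag{5}$$

$$\langle\nabla_uH_1,h\rangle+rc\le0\qquad\forall(h,c)\in D,\tag{6}$$

*where omitted arguments are $(t,\bar x(t),\bar u(t),\bar v(t),p(t);\lambda,r)$.*

The terminal value of $p$ will come from the following lemma.

**LEMMA 2.3.** *Let $\omega:R^N\to R$ be locally Lipschitz, let $z\in R^N$, and let $Q\subset R^N$ be convex with $0\in Q$. Suppose that*

$$\liminf_{\delta\downarrow0}\frac{\omega(z+\delta q)-\omega(z)}{\delta}\ge0\qquad\forall q\in Q.$$

*Then some $a\in\hat\partial\omega(z)$ satisfies $a\cdot q\ge0$ for all $q\in Q$.*

*Proof.* The hypothesis extends to the closure of $Q$, so assume that $Q$ is closed. The functions $\omega_j(y):=j(\omega(z+y/j)-\omega(z))$ have a common Lipschitz constant on the closed unit ball $B$. Let $(y_j,q_j)$ minimize

$$\omega_j(y)+j|y-q|^2+|q|^2\quad\text{over } B\times Q.$$

The minimum is at most $0$, so $y_j-q_j\to0$. Along a subsequence, $y_j$ and $q_j$ tend to some $\bar q\in Q$. Since $\liminf\omega_j(y_j)=\liminf\omega_j(\bar q)\ge0$, we have $\bar q=0$.

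Thus $y_j$ is eventually interior to $B$, and minimality in $y$ makes $a_j:=2j(q_j-y_j)$ a proximal subgradient of $\omega$ at $z+y_j/j$. In particular, the $a_j$ are bounded. Minimality in $q$ gives $(a_j+2q_j)\cdot(q-q_j)\ge0$ for all $q\in Q$. Any cluster point of $a_j$ has the required properties. □

*Proof of Proposition 2.2.* Put $\Phi:=(\phi,\lambda F+rG)$ and $\ell:=\lambda f+rg$. Let $\bar y(t)$ be the integral of $\lambda F+rG$ over $[t_0,t]$ along the minimizer. Let $\mathcal V_0$ consist of those $v\in\mathcal V$ for which $\Phi(\cdot,\bar x,\bar u,v)$ is integrable. It contains $\bar v$.

*Step 1: Mixing.* Take $u\in\mathcal U$ with $\rho(u,\bar u)$ bounded, finitely many $v_i\in\mathcal V_0$, and weights $\alpha_i\ge0$ with sum $1$. By (1), the problem

$$(\dot x,\dot y)=\sum_i\alpha_i\Phi(t,x,u,v_i),\qquad(x,y)(t_0)=(x_0,0)\tag{7}$$

has a unique solution. We claim that

$$\ell(x(t_1))+y(t_1)-rV(u)\ge\ell(\bar x(t_1))+\bar y(t_1)-rV(\bar u).\tag{8}$$

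For a single control this is the hypothesis. In general, cut $I$ into $j$ equal intervals, divide each in the proportions $\alpha_i$, and use $v_i$ on the $i$th pieces. This defines a single control, so its solution $(x_j,y_j)$ satisfies (8). The indicator $\chi_i^j$ of the $i$th pieces tends weak\* in $L^\infty$ to $\alpha_i$. Hence the equicontinuous functions

$$t\mapsto\int_{t_0}^t\sum_i(\chi_i^j-\alpha_i)\Phi(\tau,x,u,v_i)\,d\tau$$

tend uniformly to $0$. Gronwall's inequality gives $(x_j,y_j)\to(x,y)$ uniformly, and (8) follows.

*Step 2: Linearization.* Fix $(h,c)\in D$, finitely many $v_i\in\mathcal V_0$, and numbers $\theta_i\ge0$. Let $(x^\delta,y^\delta)$ solve (7) with $u=u^\delta$ from Definition 2.1, weight $\delta\theta_i$ on $v_i$, and the remaining weight on $\bar v$. By (1) and Gronwall's inequality, $\|x^\delta-\bar x\|_\infty=O(\delta)$. With derivatives taken along the minimizer, put

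$$w:=\nabla_u\Phi\,h+\sum_i\theta_i\big[\Phi(t,\bar x,\bar u,v_i)-\Phi(t,\bar x,\bar u,\bar v)\big].$$

Then

$$\frac d{dt}(x^\delta-\bar x,\ y^\delta-\bar y)=\nabla_x\Phi\,(x^\delta-\bar x)+\delta w+\delta e^\delta .$$

By (1), the remainder $e^\delta$ is bounded by a fixed multiple of $\psi$. It tends to $0$ in measure, because $\Phi$ is differentiable in $(x,u)$ and $(u^\delta-\bar u)/\delta\to h$ in $L^2$. So $e^\delta\to0$ in $L^1$. Gronwall's inequality now gives $(x^\delta,y^\delta)=(\bar x,\bar y)+\delta(\xi,\eta)+o(\delta)$ uniformly, where

$$(\dot\xi,\dot\eta)=\nabla_x\Phi\,\xi+w,\qquad(\xi,\eta)(t_0)=0.$$

Substitution in (8) yields

$$\ell(\bar x(t_1)+\delta\xi(t_1))-\ell(\bar x(t_1))+\delta(\eta(t_1)-rc)\ge o(\delta).\tag{9}$$

*Step 3: The adjoint arc.* The vectors $(\xi(t_1),\eta(t_1)-rc)$ obtained in Step 2 form a convex set $Q\subset R^{d+1}$ containing $0$. By (9), Lemma 2.3 applies to $\omega(x,y)=\ell(x)+y$. It gives one vector $a\in\hat\partial\ell(\bar x(t_1))$ such that

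$$a\cdot\xi(t_1)+\eta(t_1)-rc\ge0$$

for every choice made in Step 2. Let $p$ solve the linear equation (3) with $p(t_1)=-a$. Then (5) holds, and $\frac d{dt}(p\cdot\xi-\eta)=(p,-1)\cdot w$. Integrating, and displaying only the argument $v$ of $H_1$, we obtain

$$\langle\nabla_uH_1,h\rangle+rc+\sum_i\theta_i\int_I[H_1(v_i)-H_1(\bar v)]\,dt\le0.$$

Taking all $\theta_i=0$ proves (6). Taking $(h,c)=(0,0)$ gives $\int_I[H_1(v)-H_1(\bar v)]\,dt\le0$ for all $v\in\mathcal V_0$.

If (4) failed, we could select $v(t)\in W(t)$ measurably with $H_1(v)>H_1(\bar v)$ on a set of positive measure. Pass to a subset of positive measure on which $\Phi(\cdot,\bar x,\bar u,v)$ is bounded, and put $v=\bar v$ elsewhere. This control lies in $\mathcal V_0$ and violates the last inequality. □

## 3. Slopes of the value function

The follower's Hamiltonian is

$$H_2(t,x,u,p):=\sup_{v\in W(t)}H_1(t,x,u,v,p;0,1).$$

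It is lower semicontinuous in $(x,u,p)$, and $\partial H_2$ refers to these variables. Fix $u^*\in\mathcal U$ and define

$$Z:=\bigcup_{x\in Y_{u^*}}\big\{\zeta\in L^2:\ \exists\text{ arc }p\text{ with }(-\dot p,\zeta,\dot x)\in\partial H_2(t,x,u^*,p)\text{ a.e.},\ -p(t_1)\in\hat\partial g(x(t_1))\big\}.$$

Let $T$ be the Clarke tangent cone to $\mathcal U$ at $u^*$. It is the closed convex cone of all $h\in L^2$ such that $d_{\mathcal U}(w+\tau h)/\tau\to0$ as $\tau\downarrow0$ and $w\to u^*$ in $\mathcal U$. Its polar is the normal cone $N_{\mathcal U}(u^*)$ [4, section 2.4]. By measurable selection of nearest points, $d_{\mathcal U}(w)=\|d_U(w(\cdot))\|$.

**THEOREM 3.1.** *Assume* (H1)–(H6). *There is a nonempty bounded set $Z_0\subset Z$ such that, with*

$$\sigma(h):=\sup_{\zeta\in Z_0}\langle\zeta,h\rangle,$$

*the pair $(h,-\sigma(h))$ is a slope at $u^*$ for every bounded $h\in T$.*

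The proof uses two general lemmas.

**LEMMA 3.2.** *Let $w_j\to w$ weakly in $L^2(I,R^N)$, with all $|w_j|$ bounded by one function in $L^2$. Then, for almost every $t$, $w(t)$ lies in the convex hull of the cluster points of $w_j(t)$.*

*Proof.* For $e\in R^N$ and measurable $S\subset I$, Fatou's lemma gives $\int_Se\cdot w\le\int_S\limsup_j e\cdot w_j$. So, outside one null set, $e\cdot w(t)\le\limsup_j e\cdot w_j(t)$ for all rational $e$. The right side is the support function of the compact set of cluster points. □

A *path* of rank $L$ is a family $u_s\in\mathcal U$, $0\le s\le\delta$, such that $s\mapsto u_s(t)$ is an $L$-Lipschitz curve in $U$ for every $t$. By Fubini's theorem, for almost every $s$ the velocity $u_s'(t):=\partial u_s(t)/\partial s$ exists for almost every $t$. The next lemma serves only to accommodate an arbitrary closed set $U$. For $U=R^n$ one takes $u_s=u^*+sh$.

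**LEMMA 3.3.** *Let $h\in T$ be bounded and put $L:=2\|h\|_\infty$. For each $\delta>0$ one can choose a path of rank $L$ on $[0,\delta]$ with $u_0=u^*$, in such a way that*

$$\int_0^\delta\|u_s'-h\|\,ds=o(\delta)\qquad(\delta\downarrow0).$$

*Proof.* Put $\tau=\delta/j$ and $w_0=u^*$. For $0\le i<j$, let $w_{i+1}(t)$ be a measurably chosen point of $U$ nearest to $w_i(t)+\tau h(t)$. Then $|w_{i+1}-w_i|\le2\tau|h|$, so $\|w_i-u^*\|\le2\delta\|h\|$. The definition of $T$ gives

$$\|w_{i+1}-w_i-\tau h\|=d_{\mathcal U}(w_i+\tau h)\le\tau\varepsilon(\delta),$$

where $\varepsilon(\delta)\to0$ as $\delta\downarrow0$, independently of $i$ and $j$. Let $\gamma_{j,t}$ be the polygon with value $w_i(t)$ at $s=i\tau$, and put

$$A(t,\gamma):=\int_0^\delta|\gamma'(s)-h(t)|^2ds,\qquad b(t):=\liminf_jA(t,\gamma_{j,t}).$$

The preceding estimate and Fatou's lemma give $\int_Ib\le\delta\varepsilon(\delta)^2$.

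For fixed $t$, choose a subsequence of the polygons that realizes $b(t)$ and converges uniformly. The limit $\gamma$ is an $L$-Lipschitz curve in the closed set $U$. Since the derivatives converge weakly, it satisfies

$$\gamma(0)=u^*(t),\qquad A(t,\gamma)\le b(t).$$

Give the $L$-Lipschitz curves in $U$ the uniform metric. Then $A$ is jointly measurable: on expanding the square, $\int|\gamma'|^2$ is lower semicontinuous in $\gamma$, and the other terms involve only $h(t)$ and the end points of $\gamma$. We may therefore select $\gamma=\gamma_t$ measurably in $t$. Put $u_s(t):=\gamma_t(s)$. The Cauchy–Schwarz inequality gives $\int_0^\delta\|u_s'-h\|\,ds\le\delta\varepsilon(\delta)$. □

*Proof of Theorem 3.1.*

*Step 1: Limits of trajectories.* Let $u\in\mathcal U$, and let $(x_j,u_j,v_j)$ be admissible triples with $\|\rho(u_j,u)\|\to0$ and $J_2(x_j,u_j,v_j)\to V(u)$. We show that a subsequence of $x_j$ converges to an element of $Y_u$.

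By (H5) we may assume that $\rho(u_j,u)\to0$ a.e. and that $w_j:=(\phi,G)(\cdot,x_j,u_j,v_j)$ converges weakly in $L^2$. Write the limit as $(\dot x,b)$, where $x(t_0)=x_0$. Then $x_j\to x$ pointwise. By (1), the distance from $w_j(t)$ to $E(t,x(t),u(t))$ tends to $0$ a.e. Lemma 3.2 and (H6) give $(\dot x,b)\in E(t,x,u)$ a.e.

Select $v\in\mathcal V$ with $\phi(t,x,u,v)=\dot x$ and $G(t,x,u,v)\le b$ a.e. Then

$$J_2(x,u,v)\le\int_Ib\,dt+g(x(t_1))=V(u),$$

so $x\in Y_u$. Taking $u_j=u$ shows in particular that $P_2(u)$ has a solution.

*Step 2: Limits of adjoint arcs.* Every solution $(x,v)$ of $P_2(u)$ gives a minimizer $(x,u,v)$ of $J_2-V$. Let $M(u)$ be the set of functions

$$\zeta=\nabla_uH_1(\cdot,x,u,v,p;0,1),$$

where $(x,v)$ solves $P_2(u)$ and $p$ satisfies (3)–(5) along $(x,u,v)$ with $(\lambda,r)=(0,1)$. This set is nonempty by Proposition 2.2 with $D=\{(0,0)\}$. Since $g$ is Lipschitz, (H5) and Gronwall's inequality give a constant $K_1$, independent of $u$, such that

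$$|p|\le K_1,\qquad|\dot p|+|\zeta|+|\dot x|\le K_1k.\tag{10}$$

Let $Z_0$ be the set of weak limits of sequences $\zeta_j\in M(u_j)$ with $\|\rho(u_j,u^*)\|\to0$. It is nonempty and bounded. By weak compactness, for each $h\in L^2$,

$$\sup_{\zeta\in M(u)}\langle\zeta,h\rangle\le\sigma(h)+o(1)\quad\text{as }\|\rho(u,u^*)\|\to0.\tag{11}$$

To see that $Z_0\subset Z$, take such a sequence, with weak limit $\zeta$ and associated $x_j,v_j,p_j$. By (2), Step 1, and (10), we may assume that $\rho(u_j,u^*)\to0$ a.e., that $x_j\to x\in Y_{u^*}$ and $p_j\to p$ pointwise, and that $(\dot x_j,\dot p_j)\to(\dot x,\dot p)$ weakly. The graph of $\hat\partial g$ is closed, so $-p(t_1)\in\hat\partial g(x(t_1))$.

For almost every $t$, the smooth function $(x',u',p')\mapsto H_1(t,x',u',v_j(t),p';0,1)$ lies below $H_2(t,\cdot)$. By (4) it touches $H_2(t,\cdot)$ at $z_j:=(x_j,u_j,p_j)(t)$, and its gradient there is $(-\dot p_j,\zeta_j,\dot x_j)(t)$. Moreover $z_j\to z:=(x,u^*,p)(t)$, and $H_2(t,z_j)\to H_2(t,z)$ by (1) and (H5). All cluster points of these gradients thus lie in $\partial H_2(t,z)$. Lemma 3.2 gives $(-\dot p,\zeta,\dot x)\in\partial H_2(t,x,u^*,p)$ a.e., and so $\zeta\in Z$.

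*Step 3: The envelope formula.* Along any path, $\vartheta(s):=V(u_s)$ is Lipschitz by (2). Consider an interior point $s$ at which $\vartheta'(s)$ and $u_s'$ exist. For every real $\beta$, the controls $u_{s+\beta\varepsilon}$ with $\varepsilon\downarrow0$ show that $\beta(u_s',\vartheta'(s))$ is a slope at $u_s$. Apply Proposition 2.2 to a solution of $P_2(u_s)$, taking this line as $D$. Since $\beta$ has either sign, (6) is an equality. Hence, for almost every $s$,

$$\vartheta'(s)=-\langle\zeta_s,u_s'\rangle\quad\text{for some }\zeta_s\in M(u_s).\tag{12}$$

Now use the paths of Lemma 3.3, on which $\rho(u_s,u^*)\le L\delta$. By (10)–(12),

$$\vartheta'(s)\ge-\sigma(h)-K_1\|k\|\,\|u_s'-h\|+o(1)\quad\text{for a.e. }s\in[0,\delta],$$

where $o(1)$ is uniform in $s$ as $\delta\downarrow0$. Integration gives $V(u_\delta)\ge V(u^*)-\delta\sigma(h)+o(\delta)$. Also,

$$\|u_\delta-u^*-\delta h\|\le\int_0^\delta\|u_s'-h\|\,ds=o(\delta).$$

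Thus the end points $u^\delta:=u_\delta$ satisfy Definition 2.1 with $c=-\sigma(h)$. □

## 4. Necessary conditions for the bilevel problem

We use the constraint qualification of [17, Definition 3.1].

**DEFINITION 4.1.** Problem $P_1$ is *partially calm* with modulus $\mu\ge0$ at a solution $(x^*,u^*,v^*)$ of finite cost if every admissible triple satisfies

$$J_1(x,u,v)+\mu\big(J_2(x,u,v)-V(u)\big)\ge J_1(x^*,u^*,v^*).$$

**THEOREM 4.2.** *Assume* (H1)–(H6), *and let $P_1$ be partially calm with modulus $\mu$ at the solution $(x^*,u^*,v^*)$. Let $Z$, $T$, and $\sigma$ be as in section 3. Then there is an arc $p_1$ such that*

$$-\dot p_1=\nabla_xH_1\quad\text{a.e.},\tag{13}$$

$$H_1=\max_{v\in W(t)}H_1(t,x^*(t),u^*(t),v,p_1(t);1,\mu)\quad\text{a.e.},\tag{14}$$

$$-p_1(t_1)\in\hat\partial(f+\mu g)(x^*(t_1))\subset\partial f(x^*(t_1))+\mu\,\partial g(x^*(t_1)),\tag{15}$$

$$\langle\nabla_uH_1,h\rangle\le\mu\sigma(h)\quad\text{for all bounded }h\in T,\tag{16}$$

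*where omitted arguments are $(t,x^*(t),u^*(t),v^*(t),p_1(t);1,\mu)$. If $\nabla_uF(\cdot,x^*,u^*,v^*)\in L^2$, then*

$$\nabla_uH_1\in\mu\,\mathrm{clco}\,Z+N_{\mathcal U}(u^*).\tag{17}$$

Conditions (13)–(15) and (17) are the conclusions of [17, Theorem 3.3], with a sharper transversality condition. The proviso on $\nabla_uF$ is not stated there, but (17) itself implies it. Indeed, the right side of (17) lies in $L^2$, and by (H5) so do the other terms of $\nabla_uH_1$. The proviso therefore excludes no case in which (17) can hold.

*Proof.* By partial calmness, $(x^*,u^*,v^*)$ minimizes $J_1+\mu(J_2-V)$. The set

$$D:=\{(h,c):h\in T\cap L^\infty,\ c\le-\sigma(h)\}$$

is convex and contains $(0,0)$. By Theorem 3.1 it consists of slopes at $u^*$. Proposition 2.2 with $(\lambda,r)=(1,\mu)$ gives (13)–(16). The second inclusion in (15) is the sum rule for generalized gradients.

Now suppose that $\nabla_uF\in L^2$, so that $\nabla_uH_1\in L^2$. If $h\in T$ and $\chi$ is the indicator of $\{|h|\le j\}$, then $\chi h\in T$, because $d_U(w+\tau\chi h)=\chi\,d_U(w+\tau h)$ for $w\in\mathcal U$. Letting $j\to\infty$ extends (16) to all $h\in T$.

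The set $C:=\mathrm{clco}\,Z_0$ is weakly compact, so $\mu C+N_{\mathcal U}(u^*)$ is closed and convex. Its support function equals $\mu\sigma$ on $T$ and $+\infty$ elsewhere. By the separation theorem it contains $\nabla_uH_1$. Since $Z_0\subset Z$, this proves (17). □

*Remark 4.3.* For $U=R^n$, the estimate of $\partial V$ in [17, Theorem 2.3] also follows. By (2), $V$ is Lipschitz. Applying (11) and (12) on the segments $u+sh$, with $u\to u^*$, gives $V^\circ(u^*;h)\le\sigma(-h)$ for bounded $h$. By continuity this holds for all $h\in L^2$, so $\partial V(u^*)\subset-\mathrm{clco}\,Z$.

*Remark 4.4.* Evgeniev and Minkov [7, Theorem 1.1] show that $N_{\mathcal U}(u^*)$ consists of the $L^2$ selections of the Clarke normal cones $N_U(u^*(t))$. Our proof does not use this result, but it allows the last term of (17) to be computed pointwise.

The following examples justify the two points at which our statement is more explicit than that of [17]. In both, $I=[0,1]$, $d=n=m=1$, $x_0=0$, and $W(t)=[0,1]$.

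*Example 1 (closedness of $E$).* Let $U=[-1,1]$. Put $\phi=v$ for $v<1$ and $\phi=0$ for $v\ge1$, so that $\phi$ is lower semicontinuous. Let

$$G=u\sin x,\qquad g(x)=\min\{|x|,|x-1|\},\qquad F=u\sin t-G,\qquad f=-g.$$

All our assumptions hold, except that the convex set $E=[0,1)\times[G,\infty)$ is not closed. Constant controls $v\uparrow1$ show that

$$V(u)\le\int_0^1u(t)\sin t\,dt=J_1(x,u,v)+J_2(x,u,v)$$

for every admissible triple. Hence the zero triple solves $P_1$, and $P_1$ is partially calm there with $\mu=1$.

Every trajectory is nondecreasing and has $x(1)<1$, so $Y_0=\{0\}$. Since $H_2=\max\{p,0\}-u\sin x$, we have $Z\subset\{0\}$. Also $N_{\mathcal U}(0)=\{0\}$. But $\nabla_uH_1=-\sin t$ for every $p_1$, so (17) fails.

*Example 2 (square integrability).* Let $U=[0,1]$, let $\phi,G,f,g$ vanish, and let $F=t^{-1/2}u$ for $t>0$ and $F=0$ at $t=0$. Then (H1)–(H6) hold, and $P_1$ is partially calm at the zero triple with $\mu=0$. Here $\nabla_uH_1=-t^{-1/2}\notin L^2$, so (17) fails although (16) holds.
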